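\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\genus}{genus}
\DeclareMathOperator{\diag}{diag}

\title{The total curvature of the central path\\ in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
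\maketitle

\begin{abstract}
\noindent
The degree of the central curve bounds the total curvature of the central
path. For linear programs with $m$ variables, both are $2^{\Theta(m)}$ in the
worst case. For semidefinite programs with $m\times m$ matrices the degree
reaches $2^{\Theta(m^2)}$, but the known lower bounds on the curvature come
from linear programs. We prove that the worst-case total curvature is
$2^{\Theta(m^2)}$, and that it is polynomially equivalent to the degree
whenever the number of constraints is a fixed fraction of $\binom{m+1}{2}$.
The reason is that central paths of size $O(\sqrt n)$ can simulate every
arithmetic circuit with $n$ multiplications. For the upper bound we show that
the generic central curve is smooth and compute its genus, which proves a
conjecture of Ho\c{s}ten, Shankar, and Torres. We also construct programs for
which every curve in a wide neighborhood of the central path has total
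curvature at least $m^{(1/2-o(1))m}$.
\end{abstract}

\section{Introduction}

Write $\cS^m$ for the space of real symmetric $m\times m$ matrices with the
inner product $\langle Y,Z\rangle=\Tr(YZ)$, and put
$N=\dim\cS^m=\binom{m+1}{2}$. For $1\le d\le N-1$ we consider the semidefinite
program
\begin{equation}\label{eq:SDP}
\begin{split}
\text{minimize }&\ \langle C,X\rangle\\
\text{subject to }&\ \langle A_i,X\rangle=b_i,\quad i=1,\dots,d,\\
&\ X\succeq0 .
\end{split}
\end{equation}
We call it \emph{admissible} if the $A_i$ are linearly independent, some
feasible $X$ is positive definite, and some matrix in $C+\spn\{A_i\}$ is
positive definite. Given the second condition, the third is equivalent to the
boundedness of the sublevel sets of the objective on the feasible set.
Admissible data form an open set. For such data and each $\lambda>0$, the system
\begin{equation}\label{eq:KKT}
\langle A_i,X\rangle=b_i\ \ (1\le i\le d),\qquad S\in C+\spn\{A_i\},\qquad
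XS=\lambda I,\qquad X\succ0
\end{equation}
has a unique solution $(X(\lambda),S(\lambda))$; see \cite{dK}. By the implicit
function theorem this solution is analytic in $\lambda$ and in the data. The
arc $\lambda\mapsto X(\lambda)$ is the \emph{central path}, and its Zariski
closure is the \emph{central curve}.

\begin{definition}\label{def:curv}
The \emph{total curvature} of a path in Euclidean space is the supremum, over
all inscribed polygons, of the sum of the angles between consecutive edge
vectors. We let $\kappa(m,d)$ be the supremum of the total curvature of the
central path over all admissible programs \eqref{eq:SDP}, and we put
$\kappa(m)=\max_d\kappa(m,d)$.
\end{definition}

For a regular smooth path this is the integral of the curvature with respect to
arc length \cite{Mil}. The angles of an inscribed polygon vary continuously
with the data. Hence $\kappa(m,d)$ does not change if only generic programs are
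allowed.

Interior point algorithms follow the central path, and its total curvature has
long served as a heuristic measure of how hard this is. In linear programming,
Dedieu, Malajovich, and Shub \cite{DMS} bounded it by counting complex
solutions of polynomial systems. De Loera, Sturmfels, and Vinzant \cite{DSV}
refined the bound by computing the degree and the genus of the central curve.
Deza, Terlaky, and Zinchenko \cite{DTZ} conjectured that the true order is
linear in the number of inequalities. This was refuted by Allamigeon,
Benchimol, Gaubert, and Joswig \cite{ABGJ}, whose examples show that the
algebraic bound is correct up to a constant in the exponent.

\begin{theorem}[\cite{DMS,DSV,ABGJ}]\label{thm:LP}
The central path of a linear program with $m$ nonnegative variables and $d$
equations has total curvature at most $2\pi d\binom{m-1}{d}$, where
$\binom{m-1}{d}$ is the degree of the generic central curve. There are such
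programs with total curvature $\Omega(2^{m/3})$.
\end{theorem}

With the same motivation, Ho\c{s}ten, Shankar, and Torres \cite{HST} studied
the degree $\psi(m,d)$ of the central curve of a generic semidefinite program.
They identified it with the maximum likelihood degree of a linear concentration
model \cite{SU,MMMSV}, and they conjectured a symmetry for the arithmetic
genus. Basu and Mohammad-Nezhad \cite{BM} bounded the degree by $2^{O(m^2)}$
for arbitrary data. Complex solution counts in semidefinite programming do
reach $2^{\Omega(m^2)}$, as Fawzi and Safey El Din showed \cite{FS}. The
central path, however, is a single real arc of the central curve. To our
knowledge, the only lower bounds on $\kappa(m)$ so far are the bounds
$2^{\Omega(m)}$ obtained from diagonal matrices.

The main result of this paper is Theorem \ref{thm:main}, which closes this gap:
\[
2^{m^2/32-O(m)}\ \le\ \kappa(m)\ \le\ 2^{m^2/2+O(m)} .
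\]
Corollary \ref{cor:poly} shows that $\kappa(m,d)$ and $\psi(m,d)$ are
polynomially equivalent as long as $d/N$ stays away from $0$ and $1$. The lower
bound rests on Theorem \ref{thm:sim}: every arithmetic circuit in $\lambda$
with $n$ multiplications is simulated by a central path in matrices of size
$O(\sqrt n)$. Circuits have been encoded in semidefinite programs before, by
Tarasov and Vyalyi \cite{TV}, with a separate block of rows for each gate.
Here a gate uses a constant number of \emph{entries}, and the computation takes
place in the interior of the cone.

Section \ref{sec:circuits} contains this construction and a consequence for
maximum likelihood estimation. In Section \ref{sec:quadrics} we prove that the
generic central curve is smooth. Theorem \ref{thm:genus} gives its genus and
proves the conjecture of \cite{HST}. Theorem \ref{thm:upper} deduces
$\kappa(m,d)\le2\pi d\,\psi(m,d)$, the exact analogue of the bound in Theorem
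\ref{thm:LP}. The oscillations of Section \ref{sec:circuits} are too small to
slow down an algorithm. In Section \ref{sec:wide} we therefore give a second
family, with $m^{(1/2-o(1))m}$ oscillations that every curve in a wide
neighborhood of the path has to follow.

\section{Semidefinite Programs and Arithmetic Circuits}\label{sec:circuits}

The equation $XS=\lambda I$ contains about $m^2$ bilinear equations, but each
of them is a sum of $m$ products. We will arrange that a constant fraction of
these equations behave like single multiplications, and we will connect them by
linear constraints.

\subsection{Circuits and the central path}

A \emph{circuit with $n$ multiplications} is a sequence of polynomials
$f_0,\dots,f_n\in\R[\lambda]$ with
\begin{equation}\label{eq:circuit}
f_0=\lambda,\qquad
f_j=\ell_j(f_0,\dots,f_{j-1})\cdot\ell'_j(f_0,\dots,f_{j-1})\quad(1\le j\le n),
\end{equation}
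where $\ell_j$ and $\ell_j'$ are real affine functions.

Fix $k\ge2$, and label the rows and columns of a matrix of size $4k+1$ by
\[
P=\{p_1,\dots,p_k\},\qquad Q=\{q_0,\dots,q_{2k}\},\qquad R=\{r_1,\dots,r_k\}.
\]
We write $X^{PQ}$ for the block of $X$ with rows $P$ and columns $Q$, and so
on. A \emph{position} is an unordered pair of labels, possibly equal. List the
elements of $\{1,\dots,k\}^2$ as $(a_1,c_1),\dots,(a_{k^2},c_{k^2})$ so that
$a_i-c_i$ is nondecreasing in $i$. To the index $i$ we attach three positions
\[
u_i=(p_{a_i},q_{a_i+c_i}),\qquad v_i=(q_{a_i+c_i},r_{c_i}),\qquad
o_i=(p_{a_i},r_{c_i}).
\]
These $3k^2$ positions are distinct. The choice of the middle label is taken
from Strassen's degeneration of matrix multiplication to quadratically many
independent products \cite{Str}. We need a triangular version of it, because
our products will have very different magnitudes.

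\begin{lemma}\label{lem:tri}
Let $U$ be a $P\times Q$ matrix supported on the positions $u_i$, and let $V$
be a $Q\times R$ matrix supported on the positions $v_i$. Then
$(UV)_{o_i}-U_{u_i}V_{v_i}$ is a sum of terms $U_{u_h}V_{v_l}$ with
$\max(h,l)>i$.
\end{lemma}

\begin{proof}
Consider a nonzero term of $(UV)_{o_i}$ with middle label $q_{a_i+c_i+e}$,
where $e\ne0$. It equals $U_{u_h}V_{v_l}$ with $(a_h,c_h)=(a_i,c_i+e)$ and
$(a_l,c_l)=(a_i+e,c_i)$. If $e>0$ then $a_l-c_l>a_i-c_i$, so $l>i$. If $e<0$
then $a_h-c_h>a_i-c_i$, so $h>i$.
\end{proof}

\begin{example}
For $k=2$ take the order $(1,2),(1,1),(2,2),(2,1)$. Write $\alpha_i=U_{u_i}$
and $\beta_i=V_{v_i}$, and omit the unused labels $q_0,q_1$. Then
\[
UV=\begin{pmatrix}\alpha_2&\alpha_1&0\\0&\alpha_4&\alpha_3\end{pmatrix}
\begin{pmatrix}\beta_2&0\\ \beta_4&\beta_1\\0&\beta_3\end{pmatrix}
=\begin{pmatrix}\alpha_2\beta_2+\alpha_1\beta_4&\alpha_1\beta_1\\
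\alpha_4\beta_4&\alpha_3\beta_3+\alpha_4\beta_1\end{pmatrix}.
\]
If $|\alpha_i|=|\beta_i|$ decreases fast enough with $i$, each entry is
dominated by one product $\alpha_i\beta_i$.
\end{example}

\begin{theorem}\label{thm:sim}
Let $f_0,\dots,f_n$ be a circuit with $2n\le k^2$, let
$\Lambda\subset(0,\infty)$ be a compact interval, and let $\eta>0$. There are
an admissible program of size $4k+1$ and nonzero constants
$\gamma_1,\dots,\gamma_n$ such that
\[
\bigl|\gamma_j\,X(\lambda)_{o_{2j-1}}-f_j(\lambda)\bigr|<\eta
\qquad\text{for all }\lambda\in\Lambda\text{ and }1\le j\le n.
\]
\end{theorem}

\begin{proof}
Each product in $XS$ takes one factor from $X$ and one from $S$. We therefore
compute $f_j$ twice, once in $X$ at the position $o_{2j-1}$ and once in $S$ at
the position $o_{2j}$.

\emph{The program.} Let $\cA$ consist of the positions in the blocks $PP$,
$PQ$, and $QQ$ other than $(q_0,q_0)$, together with $o_2,o_4,\dots,o_{2n}$.
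Let $\cB$ consist of all remaining positions. Thus $\cB$ contains $(q_0,q_0)$,
the blocks $QR$ and $RR$, and $o_1,o_3,\dots,o_{2n-1}$. This gives an
orthogonal decomposition $\cS^{4k+1}=\cS_\cA\oplus\cS_\cB$, and we write
$Y=Y_\cA+Y_\cB$.

Let $0<\varepsilon<1$ and put $\varepsilon_i=\varepsilon^{5^i}$ for $i\ge0$, so
that
\begin{equation}\label{eq:scales}
\varepsilon_{i+1}/\varepsilon_i^2=\varepsilon_i^3 .
\end{equation}
Define linear functions $x_0,\dots,x_n$ of $X_\cB$ and $s_0,\dots,s_n$ of
$S_\cA$ by
\[
x_0=X_{q_0q_0},\qquad x_j=-\varepsilon_{2j-1}^{-2}X_{o_{2j-1}},\qquad
s_0=S_{q_1q_1},\qquad s_j=-\varepsilon_{2j}^{-2}S_{o_{2j}}\qquad(1\le j\le n).
\]
Define affine maps $F:\cS_\cB\to\cS_\cA$ and $G:\cS_\cA\to\cS_\cB$ as follows.
For $1\le i\le2n$ and $j=\lceil i/2\rceil$ put
\begin{equation}\label{eq:wires}
F(X_\cB)_{u_i}=\varepsilon_i\,\ell_j(x_0,\dots,x_{j-1}),\qquad
G(S_\cA)_{v_i}=\varepsilon_i\,\ell'_j(s_0,\dots,s_{j-1}),
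\end{equation}
and let all other entries be zero. Let $F_0,G_0$ be the linear parts of $F,G$,
and let $F_0^*,G_0^*$ be their adjoints. Consider the two affine spaces
\begin{equation}\label{eq:spaces}
\{X:\ X_\cA=I_\cA+F(X_\cB)-G_0^*X_\cB\},\qquad
\{S:\ S_\cB=I_\cB+G(S_\cA)-F_0^*S_\cA\}.
\end{equation}
Their direction spaces are the graphs of $T=F_0-G_0^*$ and of $-T^*$, which are
orthogonal complements of each other. We take the $|\cA|$ independent equations
of the first space as constraints, and we take $C=I_\cB+G(0)$. The second space
is then $C+\spn\{A_i\}$.

\emph{The limit.} From now on $\varepsilon\to0$, and the implied constants
depend only on $k$, $\Lambda$, and the circuit. The two functions in
\eqref{eq:wires} involve only positions $o_h$ with $h<i$. By \eqref{eq:scales},
as affine functions of the matrix entries, they have coefficients
$O(\varepsilon_i/\varepsilon_{i-1}^2)=O(\varepsilon_{i-1}^3)$. Hence the data
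converge to those of the program with constraints $X_\cA=I_\cA$ and cost
$I_\cB$. That program is admissible, and the solution of \eqref{eq:KKT} for it
is
\begin{equation}\label{eq:limit}
X=I_\cA+\lambda I_\cB,\qquad S=\lambda I_\cA+I_\cB .
\end{equation}
So for small $\varepsilon$ our program is admissible, and
$(X,S)=(X(\lambda),S(\lambda))$ converges to \eqref{eq:limit} uniformly on
$\Lambda$. In particular, all entries of $X$ and $S$ are $O(1)$, and $x_0$ and
$s_0$ converge uniformly to $\lambda$.

\emph{One block of $XS=\lambda I$.} The image of $F_0^*$ is supported on
$(q_0,q_0)$ and the positions $o_i$ with $i$ odd. The image of $G_0^*$ is
supported on $(q_1,q_1)$ and the positions $o_i$ with $i$ even. Therefore
\eqref{eq:spaces} gives the exact identities
\[
X^{PP}=I,\qquad S^{RR}=I,\qquad X^{PQ}=F(X_\cB)^{PQ},\qquad
S^{QR}=G(S_\cA)^{QR}.
\]
The $PR$ block of $XS=\lambda I$ now reads
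\begin{equation}\label{eq:block}
S^{PR}+X^{PQ}S^{QR}+X^{PR}=0 .
\end{equation}

We evaluate \eqref{eq:block} at $o_i$, where $i\le 2n$ and
$j=\lceil i/2\rceil$. For $h>i$, the bound on the coefficients shows that
$X_{u_h}$ and $S_{v_h}$ are $O(\varepsilon_i^3)$. Lemma \ref{lem:tri} then gives
\begin{equation}\label{eq:node}
-X_{o_i}-S_{o_i}=\varepsilon_i^2\,\ell_j(x_0,\dots,x_{j-1})\,
\ell_j'(s_0,\dots,s_{j-1})+O(\varepsilon_i^3).
\end{equation}
Suppose that $i$ is odd. The variable $X_{o_i}$ enters $F$ only at positions
$u_h$ with $h>i$, and there its coefficient is
$O(\varepsilon_h/\varepsilon_i^2)=O(\varepsilon_i^3)$. Hence
$S_{o_i}=-(F_0^*S_\cA)_{o_i}=O(\varepsilon_i^3)$. In the same way
$X_{o_i}=-(G_0^*X_\cB)_{o_i}=O(\varepsilon_i^3)$ when $i$ is even. We divide
\eqref{eq:node} by $\varepsilon_i^2$, for $i=2j-1$ and for $i=2j$, and find
that both $x_j$ and $s_j$ are equal to
\[
\ell_j(x_0,\dots,x_{j-1})\,\ell_j'(s_0,\dots,s_{j-1})+O(\varepsilon).
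\]
By \eqref{eq:circuit} and induction on $j$, both converge to $f_j$ uniformly on
$\Lambda$. It remains to fix a small $\varepsilon$ and to put
$\gamma_j=-\varepsilon_{2j-1}^{-2}$.
\end{proof}

\subsection{Total curvature}

The next lemma turns sign changes, however small, into curvature.

\begin{lemma}\label{lem:amplify}
Suppose that an admissible program of size $m_0$ with $d_0$ constraints has
central path $X_0(\lambda)$. Suppose that an affine function $\ell$ takes
nonzero values of alternating sign at $X_0(\lambda_0),\dots,X_0(\lambda_M)$,
where $\lambda_0<\dots<\lambda_M$. Put $N_0=\binom{m_0+1}{2}$. If $m>m_0$,
$d>d_0$, and $N-d\ge N_0-d_0$, then $\kappa(m,d)\ge\pi(M-1)$.
\end{lemma}

\begin{proof}
Let $X_0$ denote the upper left $m_0\times m_0$ block of $X\in\cS^m$, and impose
the given constraints on it. Outside this block there are
$N-N_0-1\ge d-d_0-1$ positions other than $(m,m)$. Choose $d-d_0-1$ of them and
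require $X$ to agree with $I$ there. As the last constraint impose
\[
X_{mm}=1+\eta\,\ell(X_0),
\]
and use the cost matrix $C\oplus I$.

For $\eta=0$ the central path is $X_0(\lambda)\oplus D(\lambda)$, where $D$ is
diagonal, with entry $1$ at constrained positions and $\lambda$ at the others.
Indeed, \eqref{eq:KKT} holds with
$S=S_0(\lambda)\oplus\lambda D(\lambda)^{-1}$. By continuity, for small
$\eta>0$ the program is admissible and the numbers $X(\lambda_i)_{mm}-1$
alternate in sign. Fix such an $\eta$.

Let $W=\diag(1,\dots,1,L)$. Replacing each data matrix $Y$ by $W^{-1}YW^{-1}$
gives an admissible program with central path $WX(\lambda)W$. As $L\to\infty$,
the matrix $L^{-2}WXW$ tends to $\diag(0,\dots,0,X_{mm})$. The rescaled edge
vectors of the polygon with vertices $WX(\lambda_i)W$ therefore tend to nonzero
multiples of one vector, with alternating signs. All $M-1$ angles tend to $\pi$.
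\end{proof}

We can now prove the main theorem. Its upper bounds use Theorem
\ref{thm:upper}, whose proof is independent of this section.

\begin{theorem}\label{thm:main}
The worst-case total curvature of the central path satisfies
\[
2^{m^2/32-O(m)}\ \le\ \kappa(m)\ \le\ 2^{m^2/2+O(m)} .
\]
Moreover, if $k\ge2$ and $\min(d,N-d)>\binom{4k+2}{2}$, then
\[
\pi\bigl(2^{\lfloor k^2/2\rfloor}-1\bigr)\ \le\ \kappa(m,d)\ \le\
2\pi d\,\psi(m,d).
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor k^2/2\rfloor$, and consider the circuit with $f_1=(f_0-3)^2$ and
$f_j=(f_{j-1}-2)^2$ for $2\le j\le n$. If $\lambda=3+2\cos\theta$, then
$f_n-2=2\cos(2^n\theta)$. So $f_n-2$ takes the values $\pm2$ alternately at
$2^n+1$ points of $[1,5]$. Apply Theorem \ref{thm:sim} with $\Lambda=[1,5]$ and
$\eta=1$. The resulting program satisfies the hypothesis of Lemma
\ref{lem:amplify} with $m_0=4k+1$, $M=2^n$, and
$\ell(X)=\gamma_nX_{o_{2n-1}}-2$.

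If $\min(d,N-d)>N_0=\binom{4k+2}{2}$, the three inequalities in that lemma hold.
This gives the second lower bound. For the first, take
$k=\lfloor(m-2)/4\rfloor$ and $d=d_0+1$. Then $n=m^2/32-O(m)$. The upper bounds
follow from Theorem \ref{thm:upper}, since $\binom{N-1}{d}\le2^N$.
\end{proof}

The upper bound also shows that the size $O(\sqrt n)$ in Theorem \ref{thm:sim}
cannot be improved by more than a constant factor.

\begin{corollary}\label{cor:poly}
Fix $0<\alpha<1/2$. For all large $m$ and all $d$ with
$\alpha N\le d\le(1-\alpha)N$,
\[
\psi(m,d)^{\alpha/17}\ \le\ \kappa(m,d)\ \le\ 2\pi d\,\psi(m,d).
\]
\end{corollary}

\begin{proof}
The largest $k$ with $\binom{4k+2}{2}=8k^2+6k+1<\alpha N$ satisfies
$k^2/2=\alpha N/16-O(m)$. Hence $\kappa(m,d)\ge2^{\alpha N/17}$ for large $m$,
while $\psi(m,d)\le2^N$ by Theorem \ref{thm:upper}.
\end{proof}

Like the examples of \cite{ABGJ}, these programs have coefficients with
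exponentially many digits. Unlike them, they are not hard to solve. Each is
congruent to an arbitrarily small perturbation of a program whose central path
is a ray. The oscillations are negligible in the local norm of the barrier, and
this norm is invariant under congruence. So the worst-case order of the total
curvature is attained on paths that are easy to follow.

\subsection{Linear concentration models}

For a subspace $\cL\subset\cS^m$ and a positive definite sample covariance
matrix $\Sigma$, the maximum likelihood estimate is the unique
$\hat\Sigma\succ0$ with $\hat\Sigma^{-1}\in\cL$ and
$\hat\Sigma-\Sigma\in\cL^\perp$; see \cite{SU}. The correspondence of
\cite{HST} between these equations and \eqref{eq:KKT} transfers our
construction to statistics.

\begin{corollary}
There are a linear concentration model on $4k+1$ variables and a line segment
of positive definite sample covariance matrices along which one entry of the
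maximum likelihood estimate crosses a fixed level at least
$2^{\lfloor k^2/2\rfloor}$ times.
\end{corollary}

\begin{proof}
Take the program of size $4k+1$ from the proof of Theorem \ref{thm:main}, and
let $\cL=\spn\{C,A_i\}$. The objective is strictly increasing in $\lambda$ along
a nonconstant central path. As $\Sigma$ runs through the segment from $X(1)$ to
$X(5)$, the number $\lambda$ with
$\langle C,X(\lambda)\rangle=\langle C,\Sigma\rangle$ therefore runs through
$[1,5]$. Since $X(\lambda)^{-1}\in\cL$ and $X(\lambda)-\Sigma\in\cL^\perp$, we
have $\hat\Sigma=X(\lambda)$. Its entry at $o_{2n-1}$ crosses $2/\gamma_n$ at
least $2^n$ times.
\end{proof}

\section{Central Curves and Complete Quadrics}\label{sec:quadrics}

In this section the data are generic and we work over $\C$. We identify the
space $\{X:\langle A_i,X\rangle=b_i\}$ with an affine chart of a linear subspace
of $\PP^{N-1}=\PP(\cS^m_\C)$, and we take the closure of the central curve there.

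\subsection{Smoothness of the central curve}

We use the following standard facts about the space $\Omega$ of complete
quadrics; see \cite{Vai,DP} and \cite[Section 3]{MMMSV}. It is a smooth
projective variety of dimension $N-1$. It is obtained from $\PP^{N-1}$ by
blowing up, for $r=1,\dots,m-1$ in turn, the strict transform of the locus of
matrices of rank at most $r$. This center is smooth of codimension
$\binom{m-r+1}{2}$, and we call the resulting divisor $E_r\subset\Omega$.

There are two birational morphisms $X,S:\Omega\to\PP^{N-1}$. The group $GL_m$
has finitely many orbits on $\Omega$. The open orbit consists of the pairs
$([X],[S])$ with $S=X^{-1}$. The orbits of codimension one are dense open sets
$E_r^\circ\subset E_r$, and $E_r^\circ$ consists of the pairs $([X],[S])$ with
$XS=0$, $\operatorname{rank}X=r$, and $\operatorname{rank}S=m-r$. Let $H_X$ and
$H_S$ be the pullbacks of the hyperplane class. Then
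\begin{equation}\label{eq:classes}
mH_X=\sum_r(m-r)E_r,\qquad mH_S=\sum_r rE_r,\qquad
K_\Omega=-NH_X+\sum_r\Bigl(\tbinom{m-r+1}{2}-1\Bigr)E_r .
\end{equation}
Finally, put
\[
\delta_r=E_r\cdot H_X^{d-1}H_S^{N-d-1}\ \ge\ 0 .
\]
By \cite[Proposition 3.5]{MMMSV}, this is the algebraic degree of semidefinite
programming \cite{NRS} for optimal solutions $X$ of rank $r$. It is given by an
explicit formula \cite{GR}. By the Pataki inequalities it vanishes unless
$\binom{r+1}{2}\le d$.

For subspaces $\cK,\cL\subset\cS^m_\C$ of dimensions $d-1$ and $d+1$, define
\[
\Gamma(\cK,\cL)=\{\,z\in\Omega:\ X(z)\in\cK^\perp,\ S(z)\in\cL\,\}.
\]
This scheme is cut out by $d-1$ sections of $H_X$ and $N-d-1$ sections of
$H_S$. By \eqref{eq:KKT}, the central path lies on $\Gamma(\cK,\cL)$ for
\[
\cK=\Bigl\{\sum y_iA_i:\ \sum y_ib_i=0\Bigr\},\qquad
\cL=\spn\{C,A_1,\dots,A_d\}.
\]
Generic data give a generic flag $\cK\subset\cL$. A generic flag is not a
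generic pair of subspaces, so Bertini's theorem does not apply directly.

\begin{lemma}\label{lem:transversal}
For a generic flag $\cK\subset\cL$, the scheme $\Gamma=\Gamma(\cK,\cL)$ is a
smooth irreducible curve. It misses the orbits of codimension at least two, and
it meets each $E_r^\circ$ transversally.
\end{lemma}

\begin{proof}
We first show that $S(z)\notin\cK$ for all $z\in\Gamma$. This is clear for
$d=1$, so let $d\ge2$. If $S(z)\in\cK\subset X(z)^\perp$, then
$\langle X(z),S(z)\rangle=0$. So $z$ lies outside the open orbit, in a set of
dimension $N-2$. For a fixed such $z$, the subspaces $\cK$ with
$S(z)\in\cK\subset X(z)^\perp$ have codimension
\[
(d-1)(N-d+1)-(d-2)(N-d)=N-1
\]
in their Grassmannian. Hence a generic $\cK$ admits no such $z$.

Now fix a flag $\cK_0\subset\cL_0$, a basis $\{B_i\}$ of $\cK_0$, and
independent linear forms $\{g_j\}$ defining $\cL_0$. For $h\in GL(\cS^m_\C)$,
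the $N-2$ equations of $\Gamma(h\cK_0,h\cL_0)$ are $\langle X,hB_i\rangle=0$ and
$g_j(h^{-1}S)=0$. Their derivatives with respect to $h$ in the direction
$\xi h$ are $\langle X,\xi hB_i\rangle$ and $-g_j(h^{-1}\xi S)$. If
$S\notin h\cK_0$, the vectors $\xi hB_i$ and $\xi S$ can be prescribed
independently. The derivative is then surjective.

So for each orbit $O$, these equations define a smooth subscheme of codimension
$N-2$ in the open set $\{(h,z):z\in O,\ S(z)\notin h\cK_0\}$. We apply generic
smoothness to its projection to the first factor. Together with the first
paragraph, this shows that for generic $h$ the restrictions of the equations to
$O$ have independent differentials at every point of $\Gamma\cap O$. This proves
all assertions except that $\Gamma$ is nonempty and connected.

Consider all pairs $(\cK,\cL)$, nested or not, whose equations have independent
differentials along $\Gamma(\cK,\cL)$. They form a Zariski open, hence
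connected, subset of a product of Grassmannians. Over this set the curves
$\Gamma(\cK,\cL)$ form a smooth proper family, so they are all diffeomorphic.
For a generic pair the curve is nonempty and irreducible by Bertini's theorem
\cite[Theorem 3.3.1]{Laz}. Here we apply the theorem first to $S$, and then to
the restriction of $X$ to $S^{-1}(\PP\cL)$, which is birational onto its
$d$-dimensional image.
\end{proof}

\begin{proposition}\label{prop:smooth}
For generic data, $X$ maps $\Gamma$ isomorphically onto the projective central
curve. In particular this curve is smooth, and
\begin{equation}\label{eq:psi}
\psi(m,d)=H_X^dH_S^{N-d-1}=\sum_r\Bigl(1-\frac rm\Bigr)\delta_r .
\end{equation}
\end{proposition}

\begin{proof}
Since $\Gamma$ is irreducible and contains the central path, $X(\Gamma)$ is the
projective central curve. The map $X$ is an isomorphism over the invertible
matrices. Suppose that two distinct points of $\Gamma$ have the same image.
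They are then pairs $([X],[S_1])$ and $([X],[S_2])$ in some $E_r^\circ$. A
general member $S$ of the pencil spanned by $S_1$ and $S_2$ lies in $\cL$, has
rank $m-r$, and satisfies $XS=0$. So $\Gamma\cap E_r^\circ$ is infinite,
contrary to Lemma \ref{lem:transversal}.

Near a point of $E_r^\circ$, the map $X$ is the blow-up of a smooth center with
exceptional divisor $E_r$. The kernel of its differential is therefore tangent
to $E_r$, whereas $\Gamma$ is transversal to $E_r$. Thus $X|_\Gamma$ is an
injective immersion, and hence a closed embedding. The class of $\Gamma$ is
$H_X^{d-1}H_S^{N-d-1}$, so \eqref{eq:psi} follows from \eqref{eq:classes}.
\end{proof}

Formula \eqref{eq:psi} recovers the degree found in \cite{HST,MMMSV}.

\subsection{Arithmetic genus}

Let $\genus(m,d)$ be the arithmetic genus of the generic projective central
curve. The symmetry in the next theorem was conjectured in
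\cite[Section 2.2]{HST}.

\begin{theorem}\label{thm:genus}
For $1\le d\le N-1$ we have $\genus(m,d)=\genus(m,N-d)$, and
\[
\genus(m,d)=1+d\,\psi(m,d)-\frac12\sum_r\Bigl(d+2-\tbinom{r+1}{2}\Bigr)\delta_r .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:smooth}, $\genus(m,d)$ is the genus $g$ of $\Gamma$.
Matrix inversion extends to an involution of $\Omega$ that exchanges $X$ and
$S$. It maps $\Gamma(\cK,\cL)$ onto $\Gamma(\cL^\perp,\cK^\perp)$. Here
$\cL^\perp\subset\cK^\perp$ is a generic flag of dimensions $N-d-1$ and
$N-d+1$. This proves the symmetry.

By adjunction,
$2g-2=\Gamma\cdot\bigl(K_\Omega+(d-1)H_X+(N-d-1)H_S\bigr)$. By
\eqref{eq:classes}, the coefficient of $E_r$ in this divisor class is
\[
(d-1-N)\Bigl(1-\frac rm\Bigr)+(N-d-1)\frac rm+\binom{m-r+1}{2}-1
=2d\Bigl(1-\frac rm\Bigr)-\Bigl(d+2-\binom{r+1}{2}\Bigr),
\]
where we used $2N=m(m+1)$. Multiply by $\delta_r=\Gamma\cdot E_r$, sum over
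$r$, and apply \eqref{eq:psi}.
\end{proof}

The values of $\delta_r$ in \cite{NRS} give the following table. It agrees with
the entries computed in \cite{HST} and completes the row $m=5$.
\[
\begin{array}{c|cccccccccccccc}
m\backslash d&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\ \hline
3&0&0&1&0&0\\
4&0&1&10&20&22&20&10&1&0\\
5&0&3&33&110&224&369&495&495&369&224&110&33&3&0
\end{array}
\]

\subsection{The upper bound}

We pass from the genus to the curvature by integral geometry, following
\cite{DMS,DSV}.

\begin{theorem}\label{thm:upper}
For $1\le d\le N-1$ we have
\[
\kappa(m,d)\le2\pi d\,\psi(m,d)\qquad\text{and}\qquad
\psi(m,d)\le\binom{N-1}{d}.
\]
\end{theorem}

\begin{proof}
As noted after Definition \ref{def:curv}, we may assume that the data are
generic. The map $\lambda\mapsto X(\lambda)$ is then an injective immersion.
Otherwise, subtracting or differentiating the relation
$\lambda X^{-1}\in C+\spn\{A_i\}$ would put $X^{-1}$, and hence $C$, in
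$\spn\{A_i\}$.

Let $Z$ be a uniformly random unit vector in $\cS^m$. Two nonzero vectors at
angle $\theta$ have inner products of opposite sign with $Z$ with probability
$\theta/\pi$. Apply this to consecutive edges of an inscribed polygon. By the
mean value theorem, its angle sum is at most $\pi$ times the expected number of
critical points of $\lambda\mapsto\langle Z,X(\lambda)\rangle$.

For almost every $Z$, the function $\langle Z,X\rangle$ on the affine central
curve extends to a nonconstant map $\Gamma\to\PP^1$ of degree at most
$\psi=\psi(m,d)$. By the Riemann--Hurwitz formula it has at most $2g-2+2\psi$
critical points. Recall that $\binom{r+1}{2}\le d$ whenever $\delta_r\ne0$. So
Theorem \ref{thm:genus} and \eqref{eq:psi} give
\[
2g-2\ \le\ 2d\psi-2\sum_r\delta_r\ \le\ 2d\psi-2\psi .
\]
This proves the first inequality.

By \eqref{eq:psi}, $\psi$ counts the pairs $([X],[X^{-1}])$ in a product
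$\PP^{N-1-d}\times\PP^d$ of generic linear spaces. By genericity, the operator
$Y\mapsto XY+YX$ is invertible at each of these pairs. Near such a pair, the
$N-1$ bilinear equations saying that $XS+SX$ is a scalar matrix force
$[S]=[X^{-1}]$. So the pairs are isolated solutions of these equations. The
multihomogeneous B\'ezout theorem bounds their number by $\binom{N-1}{d}$.
\end{proof}

\section{Neighborhoods of the Central Path}\label{sec:wide}

A path-following algorithm only needs to stay near the central path, so it may
skip small oscillations. In this section we show that superexponentially many
oscillations can be unavoidable.

\begin{definition}
Let $\rho\ge1$. A feasible matrix $X$ is \emph{$\rho$-central} if
$X'\preceq\rho X$ for every feasible $X'$ with
$\langle C,X'\rangle\le\langle C,X\rangle$.
\end{definition}

This notion is invariant under congruence. It is a matrix form of the
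description of the central path by maximal coordinates on sublevel sets, which
is used for linear programs in \cite{ABGJ,AGV,ADLNV}. It includes the usual wide
neighborhood.

\begin{lemma}
Let $X\succ0$ be feasible, let $S\in C+\spn\{A_i\}$ be positive definite, and
let $0<\theta\le1$. If all eigenvalues of $XS$ are at least
$\theta\langle X,S\rangle/m$, then $X$ is $(m/\theta)$-central.
\end{lemma}

\begin{proof}
Put $\lambda=\langle X,S\rangle/m$, so that $S\succeq\theta\lambda X^{-1}$. For
$X'$ as in the definition,
$\langle S,X'-X\rangle=\langle C,X'-X\rangle\le0$. Hence
$\theta\lambda\langle X^{-1},X'\rangle\le m\lambda$. The positive semidefinite
matrix $X^{-1/2}X'X^{-1/2}$ thus has trace at most $m/\theta$, and
$X'\preceq(m/\theta)X$.
\end{proof}

Our construction follows the pattern of \cite{ABGJ}, where each new pair of
variables doubles the number of oscillations at the price of three
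inequalities. The new feature is that one row of a matrix can hold $2k+1$
inequalities. Two rows then multiply the number of oscillations by $2k$.

\begin{theorem}\label{thm:wide}
Let $k,n\ge1$, $m\ge2n+2k+3$, and $\rho\ge m$, and put $M=(2k)^n$. There are an
admissible program of size $m$, a number $t>1$, and a linear function $\ell$
with the following property. Consider any continuous curve of $\rho$-central
matrices along which the objective passes from $t$ to $1/t$. Then $\ell$
changes sign at least $M$ times on this curve, and its total curvature is at
least $M-1$. An arc of the central path is such a curve.
\end{theorem}

\begin{proof}
Use the labels $p_0,\dots,p_n$ and $r_0,\dots,r_n$, and a set $Q$ of $m-2n-2$
further labels that includes $q_{-k},\dots,q_k$. Write $x_i=X_{p_ip_i}$,
$z_i=X_{r_ir_i}$, and $h_i=(4k)^{-i}$. We minimize $x_0$ subject to
$X\succeq0$, $X^{QQ}=I$, $z_0=1$, and
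\begin{equation}\label{eq:fold}
t^{jh_i}X_{p_{i-1}q_j}+t^{-jh_i}X_{r_{i-1}q_j}=
\begin{cases}x_i&\text{if $j$ is even},\\ z_i&\text{if $j$ is odd},\end{cases}
\qquad1\le i\le n,\quad|j|\le k .
\end{equation}
The constraints are independent, because $X_{p_{i-1}q_j}$ occurs in only one of
them. For $\tau\in\R$ put $\alpha_0=-\tau$ and $\beta_0=0$, and define
recursively
\[
e_{ij}=\max\Bigl(\frac{\alpha_{i-1}}2+jh_i,\ \frac{\beta_{i-1}}2-jh_i\Bigr),
\qquad \alpha_i=\min_{j\text{ even}}e_{ij},\qquad
\beta_i=\min_{j\text{ odd}}e_{ij},
\]
where $|j|\le k$. These are continuous nonincreasing functions of $\tau$, and
they do not depend on $t$.

\emph{The sublevel sets.} Every feasible $X$ with $x_0\le t^{-\tau}$ satisfies
$x_i\le4t^{\alpha_i}$ and $z_i\le4t^{\beta_i}$. This follows by induction from
\eqref{eq:fold}, since $|X_{p_{i-1}q_j}|\le\sqrt{x_{i-1}}$ and
$|X_{r_{i-1}q_j}|\le\sqrt{z_{i-1}}$.

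Conversely, put $X^{QQ}=I$, $x_0=t^{-\tau}$, and $z_0=1$. For $i\ge1$ put
$x_i=m^{-2}t^{\alpha_i}$ and $z_i=m^{-2}t^{\beta_i}$. Solve each equation
\eqref{eq:fold} using only one of its two terms, namely one that attains the
maximum in $e_{ij}$. Set all remaining off-diagonal entries to zero. Then
\[
0\le X_{p_{i-1}q_j}\le m^{-2}t^{\alpha_{i-1}/2}\le\frac{\sqrt{x_{i-1}}}m,
\qquad
0\le X_{r_{i-1}q_j}\le m^{-2}t^{\beta_{i-1}/2}\le\frac{\sqrt{z_{i-1}}}m .
\]
After scaling its diagonal to $1$, this matrix is strictly diagonally dominant.
So it is positive definite.

It follows that the program is admissible, that its optimal value is $0$, and
that its feasible set is unbounded. The objective therefore takes all positive
values on the central path, whose points are $m$-central. It also follows that
every $\rho$-central $X$ with $x_0=t^{-\tau}$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{t^{\alpha_n}}{\rho m^2}\le x_n\le4t^{\alpha_n},\qquad
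\frac{t^{\beta_n}}{\rho m^2}\le z_n\le4t^{\beta_n}.
\end{equation}

\emph{The oscillations.} Put $\sigma_i=\beta_i-\alpha_i$, so that
$\sigma_0=\tau$. Since
$e_{ij}=(\alpha_{i-1}+\beta_{i-1})/4+|jh_i-\sigma_{i-1}/4|$, we have
\[
\sigma_i=\min_{j\text{ odd}}\bigl|jh_i-\sigma_{i-1}/4\bigr|
-\min_{j\text{ even}}\bigl|jh_i-\sigma_{i-1}/4\bigr| .
\]
Hence $\sigma_i=(-1)^jh_i$ when $\sigma_{i-1}=4jh_i=jh_{i-1}/k$ with $|j|\le k$.
Each passage of $\sigma_{i-1}$ between $-h_{i-1}$ and $h_{i-1}$ thus produces
$2k$ passages of $\sigma_i$ between $-h_i$ and $h_i$. By induction there are
numbers $-1=\tau_0<\dots<\tau_M=1$ at which $\sigma_n$ equals $h_n$ and $-h_n$
alternately.

A curve as in the statement passes, in order, through points $X^{(0)},\dots,
X^{(M)}$ with objective values $t^{-\tau_0},\dots,t^{-\tau_M}$. Let
$t\to\infty$. All estimates below depend only on $m$ and $\rho$, and not on the
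curve. By \eqref{eq:sandwich}, the ratio $z_n/x_n$ at these points tends
alternately to $\infty$ and to $0$. So $\ell=z_n-x_n$ changes sign at least $M$
times.

\emph{The curvature.} Let $B_l$ be the principal submatrix of $X^{(l)}$ on the
labels $p_n,r_n$. Suppose that $l<M$ and $\sigma_n(\tau_l)=h_n$. Since
$B_l\succeq0$, the matrix $B_l/\|B_l\|$ tends to $\diag(0,1)$, and $\|B_l\|$ has
order $t^{\beta_n(\tau_l)}$. On the other hand, $\|B_{l+1}\|$ has order
\[
t^{\alpha_n(\tau_{l+1})}\le t^{\alpha_n(\tau_l)}=t^{\beta_n(\tau_l)-h_n}.
\]
So the direction of $B_l-B_{l+1}$ tends to $\diag(0,1)$. In the same way it
tends to $\diag(1,0)$ if $\sigma_n(\tau_l)=-h_n$. Fix $t$ so large that $\ell$
alternates and all $M-1$ angles of the polygon $B_0,\dots,B_M$ exceed $3/2$.

Finally, apply the congruence that multiplies the rows and columns $p_n,r_n$ by
$L$, as in Lemma \ref{lem:amplify}. The points $X^{(l)}$ lie in a fixed bounded
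set, and the norms $\|B_l-B_{l+1}\|$ are bounded below. As $L\to\infty$, the
angles of the transformed polygon therefore converge to those of
$B_0,\dots,B_M$, uniformly over all curves. For large $L$ they all exceed $1$.
\end{proof}

\begin{corollary}\label{cor:arcs}
For every large $m$ and every $\rho\ge m$, there is a program of size $m$ for
which every curve as in Theorem \ref{thm:wide} has total curvature at least
$m^{(1/2-o(1))m}$. If such a curve is a concatenation of $T$ simple arcs of
irreducible algebraic curves of degree at most $D$, then
$T(D+1)\ge m^{(1/2-o(1))m}$.
\end{corollary}

\begin{proof}
Take $k=\lfloor m/\log m\rfloor$ and $n=\lfloor(m-2k-3)/2\rfloor$, so that
$M=m^{(1/2-o(1))m}$. An arc containing $D+2$ consecutive points $X^{(l)}$ would
meet the hyperplane $\ell=0$ in $D+1$ distinct points without lying in it. This
is impossible, so $T(D+1)\ge M+1$.
\end{proof}

For a generic linear program with $m$ variables, one arc of degree at most
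$2^m$ follows the whole central path, by Theorem \ref{thm:LP}. For the programs
of Corollary \ref{cor:arcs}, a method that stays in the wide neighborhood needs
$m^{(1/2-o(1))m}$ steps even if every step may follow an arc of degree
$2^{O(m)}$.

Two questions remain open. When $d^*=\min(d,N-d)$ is large but $o(m^2)$, our
lower and upper bounds for $\log\kappa(m,d)$ differ by a factor
$O(\log(N/d^*))$, and we do not know whether Corollary \ref{cor:poly} extends to
this range. We also do not know whether the bound $2^{\Omega(m\log m)}$ of
Corollary \ref{cor:arcs} can be raised to the order $2^{\Theta(m^2)}$ of
Theorem \ref{thm:main}.

\end{document}
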